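\documentclass{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[Characterization theorems for losses]{Characterization and
non-characterization theorems for losses in the $GI/GI/1/n$ queueing system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $M/GI/1/n$ queue with equal arrival and service rates, the expected
number of losses during a busy period equals 1 for every $n$. This paper asks
whether that property singles out the Poisson process among renewal inputs,
and shows that the answer depends on the service time distribution $B$. The
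answer is negative if $B(x)=o(x^2)$ as $x\to0$, in particular for
deterministic service, and also on a weakly open and dense set of service time
distributions. In these cases uncountably many non-Poisson inputs, with hazard
rates arbitrarily close to a constant, have the property exactly. The answer
is positive, with no regularity, moment or aging assumption on the input, if
$B$ has a density and an exponential moment and its characteristic function
has, on $(0,\infty)$, a positive imaginary part and a decreasing modulus that
decays at least like a power. For gamma service times, the property
characterizes Poisson input if and only if the shape parameter is at most 2.
The corresponding criterion is proved for all generalized gamma convolutions
with an exponential moment.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation, the problem and earlier results}

The $GI/GI/1/n$ queueing system has one server and $n$ waiting places, and a
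customer who finds $n+1$ customers present is lost. Let
$A(x)=\Pr\{\tau\le x\}$ and $B(x)=\Pr\{\chi\le x\}$ be the distributions of an
interarrival time $\tau$ and a service time $\chi$. We assume that $A(0)<1$
and $B(0)=0$, and choose the unit of time so that
$$
\E\chi=1.
$$
Service is in order of arrival. Simultaneous arrivals are handled one by one,
and a service completion precedes a simultaneous arrival. The number of
customers lost in one busy period is denoted by $L_n$.

If the input is Poisson with rate 1, then, whatever $B$ is,
\begin{equation}\label{P}
\E L_n=1\quad\text{for all } n=0,1,2,\ldots
\end{equation}
This property is due to Abramov \cite{A97}. Other proofs and extensions to
batch arrivals were given by Righter \cite{R}, Abramov \cite{A01} and Wolff
\cite{W}. We study the converse. Say that \emph{the characterization holds for
$B$} if \eqref{P} implies $A(x)=1-\e^{-x}$. For which $B$ does it hold?

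To our knowledge, two converse results have been available. Pek\"oz, Righter
and Xia \cite{PRX} proved that the characterization holds for exponential $B$.
Abramov \cite{A12}, following inequalities of Wolff \cite{W}, proved a
converse for general $B$, in a model with batches, under the assumption that
$A$ is NWUE (New Worse than Used in Expectation). That assumption gives all
deviations of the mean residual interarrival time from $\E\tau$ the same sign.
Without it, deviations of different signs might cancel in all the equations
\eqref{P} at once, and the question is whether they can.

Our starting point is the paper of Abramov \cite{A05}, which connects the
losses in a busy period with the characterization theory of the exponential
distribution (Azlarov and Volodin \cite{AV}). There, approximate lack of
memory of the service time is turned into bounds for $L_n$ by means of the
residual service times at level crossings. We use the residual service times
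at the top level to argue in the other direction, from the losses to lack of
memory of the input.

\subsection{The conditions on the service time distribution, and the results}

Write $b(s)=\E\e^{-s\chi}$ and $\varphi(t)=\E\e^{it\chi}$.

\medskip
$\bullet$ \textit{Condition (A)}. The distribution $B$ has a density, and
$\E\e^{2\gamma\chi}<\infty$ for some $\gamma>0$. On $(0,\infty)$ the function
$|\varphi|$ is nonincreasing and
$$
\im\varphi(t)>0 .
$$
Also, $|\varphi(t)|=O(t^{-\beta})$ as $t\to\infty$ for some $\beta>0$.

\medskip
$\bullet$ \textit{Condition (B)}. Either $\liminf_{x\to+\infty}x^2b(x)=0$, or
$b$ has a zero in the half-plane $\re s>1$.

\medskip
$\bullet$ \textit{Condition (C)}. The distribution $B$ has a finite
exponential moment and is a generalized gamma convolution (Bondesson
\cite{Bo}), that is,
\begin{equation}\label{ggc}
b(s)=\exp\Big\{-\alpha_0s-\int_{(0,\infty)}\log\Big(1+\frac su\Big)\,
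\mathcal U(\dd u)\Big\}
\end{equation}
with $\alpha_0\ge0$ and a nonnegative measure $\mathcal U$. The total mass of
$\mathcal U$ is denoted by $\alpha\in[0,\infty]$.

\medskip
Under Condition (A) the characterization holds, and it is enough to know
\eqref{P} for all large $n$ (Theorem \ref{tA}). It is also stable in the
uniform metric (Corollary \ref{cA}).

Under Condition (B) it fails. The non-Poisson inputs that satisfy \eqref{P}
then include a family indexed by the nonzero points of a ball in an
infinite-dimensional space, with hazard rates as close to 1 as we please
(Theorem \ref{tB}). Condition (B) holds on a weakly open and dense set of
service time distributions (Corollary \ref{cB}).

Under Condition (C) the problem is solved completely: the characterization
holds if and only if $\alpha_0=0$ and $\alpha\le2$ (Theorem \ref{tC}). In
particular, \emph{in the $GI/E_k/1/n$ system property \eqref{P} forces Poisson
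input for $k=1$ and $k=2$, and for no larger $k$}.

\subsection{Discussion of the conditions}

A sum of finitely many independent gamma variables satisfies Condition (C),
with $\alpha_0=0$ and with $\alpha$ equal to the sum of the shape parameters.

Condition (A) also covers every finite mixture of exponential distributions,
and every convolution of two such mixtures. Indeed, for one mixture
$0<\arg\varphi(t)<\pi/2$ and $|\varphi(t)|=O(1/t)$. Moreover, $|\varphi|^2$ is
the characteristic function of a mixture of symmetric Laplace distributions,
and so it decreases.

Condition (B) requires no moment beyond the mean. It holds whenever
$B(x)=o(x^2)$ as $x\to0$, since $b(x)=x\int_0^\infty\e^{-xy}B(y)\,\dd y$. Thus
it covers all service times bounded away from zero, the lognormal and inverse
Gaussian distributions, and the gamma and Weibull distributions with shape
greater than 2.

Conditions (A) and (B) do not exhaust all distributions. For example, we do not
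decide the problem for the uniform distribution on $[0,2]$, or for
heavy-tailed mixtures of exponential distributions.

\subsection{Organization and methods}

Section 2 gives two identities for the measure $\Lambda_n$ of the residual
service times found by lost customers. Sections 3, 4 and 5 treat Conditions
(A), (B) and (C) in turn. Appendix A contains the proof of Lemma \ref{l21}, and
Appendix B the proofs of two lemmas on analytic functions.

By the first identity, \eqref{P} says that a certain function, which measures
the deviation of the input from the Poisson process, is orthogonal to all the
measures $\Lambda_n*B^{*n}$. The problem therefore resembles that of the
completeness of convolution powers, whose connection with univalence of the
Laplace transform is classical (Newman, Schwartz and Shapiro \cite{NSS}). The
number 2 is the largest exponent $\alpha$ for which $s^{-\alpha}$ is univalent
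in the right half-plane. The additional difficulty here is that $\Lambda_n$
depends on $n$ and, nonlinearly, on the unknown $A$.

In Section 3 we show that $\Lambda_n$ converges geometrically, and use this
rate repeatedly to continue a Laplace transform to an entire function of order
zero. In Section 4 we prove a continuity lemma that is uniform in $n$, and
solve all the equations \eqref{P} together by a fixed point argument. The
classical tools used are the Wiener--Hopf factorization, Mergelyan's theorem,
Vitushkin's localization operator and a covering theorem of Hayman.

\section{Two identities for the losses during a busy period}

A busy period is started at time $t_0=0$ by customer 0, and customer $i$
arrives at $t_i=\tau_1+\cdots+\tau_i$. Let $\chi_j$ be the length of the $j$th
service, and put $d_j=\chi_1+\cdots+\chi_j$, $d_0=0$. Let $N$ be the number of
customers served in the busy period, and let $K=N+L_n$. Then customer $K$
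starts the next busy period, after the idle time $I=t_K-d_N$.

For a Borel set $E\subset(0,\infty)$, let $\Lambda_n(E)$ be the expected number
of customers who are lost in the busy period and find a residual service time
in $E$. Put
$$
\widehat\Lambda_n(s)=\int\e^{-sr}\Lambda_n(\dd r),\qquad
a(s)=\E\e^{s\tau}\quad(\re s\le0).
$$
Thus $\widehat\Lambda_n(0)=\E L_n$. A \emph{blocking period} starts when the
number of customers reaches $n+1$ and ends at the next service completion. Let
$\Pi_n$ be the expected number of blocking periods in the busy period.

Throughout this section we assume that
\begin{equation}\label{stand}
A\text{ or }B\text{ is continuous, and }\Pr\{\tau>\chi_1+\cdots+\chi_j\}>0
\text{ for every }j.
\end{equation}
Here and below, $C$ denotes positive constants that do not depend on $n$.

\begin{lem}\label{l21}
The following statements hold, even if $\tau$ may take the value $\infty$.

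\textup{(i)} $\E K<\infty$ for every $n$.

\textup{(ii)} If $n$ and $B$ are fixed and $A_k\to A$ weakly on $[0,\infty]$,
then the numbers $\Pi_n$ and the functions $\widehat\Lambda_n$ for $A_k$
converge to those for $A$, the latter locally uniformly in $\re s\ge0$.

\textup{(iii)} If $\E L_n$ has a finite positive limit as $n\to\infty$, then
$\E\tau=1$.
\end{lem}

For the proof see Appendix A. For a function $G$ on $[0,\infty)$ write
$TG(x)=\E G(x+\chi)$.

\begin{lem}\label{l22}
Let $\E\tau<\infty$. Suppose that $G$ is measurable, that
$|G(x)-G(y)|\le C(1+|x-y|)$, and that
\begin{equation}\label{harm}
G(x)=\E\big[(TG)(x-\tau);\ \tau<x\big],\qquad x>0.
\end{equation}
Then, for every $n$,
\begin{equation}\label{id1}
\E G(\chi)=\int T^n(TG-G)(r)\,\Lambda_n(\dd r).
\end{equation}
\end{lem}

\begin{proof}
Reveal each service time when its customer is admitted. Let $W_i$ and $X_i$ be
the workloads just before and just after the arrival of customer $i$. Consider,
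in chronological order for $0\le i<K$, the variables
\begin{gather*}
\mathbf 1\{i\text{ is admitted}\}\big(G(X_i)-TG(W_i)\big),\\
\mathbf 1\{\tau_{i+1}<X_i\}\,TG(X_i-\tau_{i+1})-G(X_i).
\end{gather*}
They are martingale differences, by the definition of $T$ and by \eqref{harm}.
Their conditional absolute means are bounded, because $\E\chi$ and $\E\tau$ are
finite. Since $\E K<\infty$, their sum has mean zero. This sum telescopes to
$$
\sum_{i<K,\ i\text{ lost}}(TG-G)(W_i)-TG(0).
$$
A customer lost during the $j$th service, with residual service time $r$, finds
the workload $r+\chi_{j+1}+\cdots+\chi_{j+n}$. The last $n$ terms are
independent of the input and of $\chi_1,\ldots,\chi_j$. As $TG-G$ is bounded,
\eqref{id1} follows.
\end{proof}

\begin{lem}\label{l23}
Let $\tau<\infty$ and $\E\e^{2\gamma\chi}<\infty$, and put $J_n(s)=\E\e^{sI}$.
There is a function $Z_n$, bounded and continuous in $\re s\le0$ and analytic
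in $\re s<0$, such that
\begin{equation}\label{id2}
(1-a)\widehat\Lambda_n=a^n(1-J_n)-(1-ab)Z_n,\qquad -\gamma\le\re s\le0 .
\end{equation}
\end{lem}

\begin{proof}
Given the past, the expected number of arrivals during a service of length $x$
is at most $C(1+x)$. Hence
$\widehat\Lambda_n(-\gamma)\le C\,\E N\cdot\E[(1+\chi)\e^{\gamma\chi}]<\infty$,
and the expectations below converge absolutely.

Let $i_j$ be the index of the $(n+j)$th admitted customer. Then
$$
i_1=n,\qquad i_{j+1}=\min\{i>i_j:t_i>d_j\}\quad(j\le N),\qquad i_{N+1}=K+n .
$$
The customers lost during the $j$th service are those with $i_j<i<i_{j+1}$, and
they find the residual times $d_j-t_i$. Put $Y_j=t_{i_j}-d_{j-1}\ge0$ and
$Z_n(s)=\E\sum_{j\le N}\e^{sY_j}$. Since $\chi_j$ is independent of the pair
$(Y_j,\mathbf 1\{j\le N\})$,
$$
\E\sum_{j\le N}\ \sum_{i_j\le i<i_{j+1}}\e^{s(t_i-d_j)}=bZ_n+\widehat\Lambda_n .
$$
The event $\{j\le N,\ i_j\le i<i_{j+1}\}$ is determined by the service times and
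$t_1,\ldots,t_i$. Replacing $t_i$ by $t_{i+1}$ in every term therefore
multiplies the expectation by $a(s)$. The new sum consists of the terms of the
lost customers and the terms $\e^{sY_{j+1}}$, $j\le N$. Since $Y_1=t_n$ and
$Y_{N+1}=I+\tau_{K+1}+\cdots+\tau_{K+n}$, we obtain
$$
a\big(bZ_n+\widehat\Lambda_n\big)=\widehat\Lambda_n+Z_n-a^n+a^nJ_n ,
$$
which is \eqref{id2}.
\end{proof}

\section{The input process under Condition (A)}

Condition (A) is assumed throughout this section. For $0<\eta<\frac12$ put
$$
D=\{\re s>0\}\cup\{|s|<\eta\},
$$
and let $\Gamma$ be the boundary of $D$, oriented upwards. The first two lemmas
concern $B$ alone and are proved in Appendix B.

\begin{lem}\label{l31}
For every sufficiently small $\eta$, the function $b$ maps $D$ conformally onto
a bounded Jordan domain $\Omega$, and maps $\overline D\cup\{\infty\}$
homeomorphically onto $\overline\Omega$. For every $r>0$ the set
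$\overline\Omega\cup\{|z|\le r\}$ has connected complement. Moreover,
\begin{equation}\label{bb}
C^{-1}|1+s|^{-4}\le|b(s)|\le C|1+s|^{-\beta},\qquad s\in\overline D .
\end{equation}
\end{lem}

For such an $\eta$, let $\mathcal F$ be the set of functions that are analytic
in $D$, continuous on $\overline D\cup\{\infty\}$ and bounded by 1.

\begin{lem}\label{l32}
Let $m$ be a finite complex measure on $\Gamma$, and put
$$
M_n=\sup_{F\in\mathcal F}\Big|\int b^nF\,\dd m\Big|.
$$
Suppose that, for some $0<q<1$ and some integers $n_0\ge k\ge0$,
\begin{equation}\label{boot}
\Big|\int b^n\,\dd m\Big|\le Cq^nM_{n-k},\qquad n\ge n_0 .
\end{equation}
Then $M_n=O(\e^{-c_1n^2})$ for some $c_1>0$.
\end{lem}

The lower bound in \eqref{bb} implies that $B(x)>0$ for all $x>0$. Hence
\eqref{stand} holds for every $A$.

Suppose now that $\E\tau=1$. The random walk with steps $\chi_i-\tau_i$ has mean
zero and an absolutely continuous step distribution. Its first ascending and
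descending ladder heights, $H_+$ and $-H_-$, are proper and absolutely
continuous. Put
$$
\kappa_+(s)=1-\E\e^{-sH_+},\qquad \kappa_-(s)=1-\E\e^{sH_-},
$$
and let $U$ be the renewal function of $H_-$, with $U(0)=1$. We use three
standard facts:
\begin{gather}
1-a(s)b(s)=\kappa_+(s)\kappa_-(s),\qquad \re s=0,\label{WH}\\
\Pr\{H_+>x\}=\int_{[0,\infty)}\Pr\{\chi-\tau>x+y\}\,\dd U(y),
\qquad x\ge0,\label{dual}\\
U(x)=\E\big[U(x+\chi-\tau);\ x+\chi-\tau>0\big],\qquad x\ge0 .\label{Uh}
\end{gather}
For the first two see Feller \cite[Chapters XII and XVIII]{F}, and for the third
Bertoin and Doney \cite{BD}. Recall also that
$U(x+y)-U(x)\le U(y)\le C(1+y)$.

By \eqref{dual}, $H_+$ has an exponential moment. In $\re s\ge0$ the only zero
of $\kappa_+$ is a simple zero at the origin. By the Riemann--Lebesgue lemma,
$\kappa_+\to1$ at infinity in a larger half-plane. The same is true of $1-b$. So
we can fix $0<\delta<\gamma$ such that both functions are analytic in a
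neighbourhood of $\re s\ge-\delta$, tend to 1 at infinity in this half-plane,
and have no other zero in it. Relation \eqref{WH} extends to
$-\delta\le\re s\le0$. Put
$$
w(s)=\frac{\kappa_+(s)}{s\,\E H_+}.
$$

\begin{lem}\label{l33}
If $\E\tau=1$, then with $q=\E\e^{-\delta\tau}<1$,
$$
\big|\widehat\Lambda_n(s)-w(s)\,\E L_n\big|\le Cq^n,\qquad \re s\ge-\delta .
$$
\end{lem}

\begin{proof}
On the line $\re s=-\delta$, relations \eqref{id2} and \eqref{WH} give
$$
\frac{\widehat\Lambda_n}{\kappa_+}=g_n-\frac{\kappa_-Z_n}{1-a},\qquad
g_n=\frac{a^n(1-J_n)}{(1-a)\kappa_+}.
$$
Consider the Banach algebra of functions
$\int_{\mathbb R}\e^{-sx}\sigma(\dd x)$ on this line, with norm
$\int\e^{\delta x}|\sigma|(\dd x)$. In it $\|a\|=q$ and $\|J_n\|\le1$. The
function $\kappa_+$ is invertible by Wiener's lemma, since it is 1 minus the
transform of an integrable function and has no zero on the line. Thus
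$\|g_n\|\le Cq^n$.

Write $g_n=g_n^++g_n^-$, where the two terms correspond to the parts of the
measure on $(0,\infty)$ and on $(-\infty,0]$. Then $|g_n^+|\le Cq^n$ in
$\re s\ge-\delta$, and on the line
$$
\frac{\widehat\Lambda_n}{\kappa_+}-\frac{\E L_n}{s\,\E H_+}-g_n^+
=g_n^--\frac{\kappa_-Z_n}{1-a}-\frac{\E L_n}{s\,\E H_+}.
$$
The left-hand side is bounded and analytic to the right of the line, since the
poles at 0 cancel. The right-hand side is bounded and analytic to the left of
it. Both are continuous up to the line, so by the theorems of Morera and
Liouville they equal a constant. Letting $s\to+\infty$ shows that the constant
is 0. It remains to multiply by the bounded function $\kappa_+$.
\end{proof}

\begin{thm}\label{tA}
Assume Condition (A). Let $A$ be any interarrival distribution with $A(0)<1$,
and let $0<c<\infty$. Then $\E L_n=c$ for all sufficiently large $n$ if and only
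if $c\ge1$ and
\begin{equation}\label{geo}
1-A(x)=c^{-1}\e^{-x/c},\qquad x\ge0 .
\end{equation}
In particular, the characterization holds for $B$.
\end{thm}

\begin{rem}
Distribution \eqref{geo} describes Poisson arrivals of geometric batches with
mean $c$, and the sufficiency part is known \cite{A01,W}. If $A(0)=0$, the
theorem says that $\E L_n$ is eventually constant and positive only for Poisson
input of rate 1.
\end{rem}

\begin{proof}
Under \eqref{geo} the function $G(x)=x+c-1$ satisfies \eqref{harm}, and
\eqref{id1} reads $c=\E L_n$.

Conversely, let $\E L_n=c$ for all $n\ge n_0\ge1$. By Lemma \ref{l21}(iii),
$\E\tau=1$. Fix $\delta$ as above, and then $\eta<\delta$ as in Lemma \ref{l31}.

\smallskip
\emph{Step 1: an orthogonality relation.} Put $G(x)=\E[U(x-\tau);\tau<x]$. By
\eqref{Uh}, $TG=U$. So $G$ satisfies the assumptions of Lemma \ref{l22}, and
$\E G(\chi)=1$. The function $\psi=U-G-1/c$ is bounded, and \eqref{id1} gives
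\begin{equation}\label{orth}
\int\psi\,\dd(\Lambda_n*B^{*n})=0,\qquad n\ge n_0 .
\end{equation}
For $\re s<0$ we have
\begin{equation}\label{Psi}
\Psi(s):=\int_0^\infty\e^{sx}\psi(x)\,\dd x
=\frac1s\Big(\frac1c-\frac{1-a(s)}{\kappa_-(s)}\Big).
\end{equation}
Since $H_-$ has a density, $\kappa_-$ is bounded away from zero on
$\{\re s\le0,\ |s|\ge\eta\}$. Hence $\Psi$ extends continuously to this set and
is $O(1/|s|)$ there.

Convolve the measure in \eqref{orth} with the gamma density whose transform is
$(1+hs)^{-2}$, $0<h<1$. By Fourier inversion and Fubini's theorem, the integral
of $\psi$ with respect to the smoothed measure is
$$
\frac1{2\pi i}\int_{\re s=-\eta}
\frac{\Psi(s)b^n(s)\widehat\Lambda_n(s)}{(1+hs)^2}\,\dd s .
$$
Move the contour to $\Gamma$ and let $h\to0$. The smoothed measures converge in
total variation, because $B$ has a density. The contour integrals converge by
dominated convergence, because $\Psi b^n=O(|s|^{-1-\beta})$ on $\Gamma$.
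Therefore
\begin{equation}\label{orth2}
\int_\Gamma\Psi\,b^n\widehat\Lambda_n\,\dd s=0,\qquad n\ge n_0 .
\end{equation}

\smallskip
\emph{Step 2: $\Psi$ vanishes.} The function $(1+s)w(s)$ and its reciprocal are
analytic in $D$ and continuous on $\overline D\cup\{\infty\}$. In particular,
$\dd m=\Psi w\,\dd s$ is a finite measure on $\Gamma$. Choose an integer $k$
with $k\beta>1$, and increase $n_0$ so that $n_0\ge k$. Relation \eqref{orth2}
can be written as
$$
c\int b^n\,\dd m=-\int b^{n-k}\cdot\frac{b^k(\widehat\Lambda_n-cw)}{w}\,\dd m .
$$
By Lemma \ref{l33} and \eqref{bb}, the fraction is bounded by
$Cq^n|1+s|^{1-k\beta}$, so it belongs to $Cq^n\mathcal F$. Thus \eqref{boot}
holds, and Lemma \ref{l32} gives $M_n=O(\e^{-c_1n^2})$.

Let $j\ge1$ and $n=\lfloor j/5\rfloor$. Cauchy's formula in the domain to the
left of $\Gamma$ gives
$$
\frac{\Psi^{(j)}(-1)}{j!}
=\frac1{2\pi i}\int_\Gamma\frac{\Psi(s)\,\dd s}{(1+s)^{j+1}}
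=\frac1{2\pi i}\int b^n\cdot\frac{1}{b^n(1+s)^{j+1}w}\,\dd m .
$$
By the lower bound in \eqref{bb}, the last fraction belongs to $C^j\mathcal F$.
Hence the Taylor coefficients of $\Psi$ at $-1$ are $O(\e^{-c_2j^2})$ for some
$c_2>0$, and $\Psi$ extends to an entire function of order zero. By the
Phragm\'en--Lindel\"of theorem, an entire function of order less than $\frac12$
that is bounded on a ray is constant. Since $\Psi(s)\to0$ as $s\to-\infty$, we
get $\Psi\equiv0$.

\smallskip
\emph{Step 3: identification of $A$.} By \eqref{Psi}, $\kappa_-=c(1-a)$.
Substituting this in \eqref{WH} and using $1-ab=(1-b)+b(1-a)$, we find
$$
\frac{s}{1-a(s)}=\frac{s\,\big(c\kappa_+(s)-b(s)\big)}{1-b(s)},
\qquad-\delta<\re s<0 .
$$
The left-hand side is analytic in $\re s<0$ and is $O(|s|)$ in
$\re s\le-\delta/2$. The right-hand side is analytic and $O(1+|s|)$ in
$\re s>-\delta$. Together they define a polynomial of degree at most 1. The
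right-hand side equals $-1$ at $s=0$ and is asymptotic to $cs$ as
$s\to+\infty$, so the polynomial is $cs-1$. Taking $s=-p$, we obtain
$$
\int_0^\infty\e^{-px}\big(1-A(x)\big)\,\dd x=\frac1{1+cp},\qquad p>0 .
$$
This is \eqref{geo}, and it forces $c\ge1$.
\end{proof}

The next statement is a continuity theorem that leads from the losses back to
the input.

\begin{cor}\label{cA}
Let $B$ satisfy Condition (A). For every $\epsilon>0$ there are $\epsilon'>0$
and $n_1$, depending only on $\epsilon$ and $B$, such that
$$
\max_{n\le n_1}|\E L_n-1|<\epsilon'\quad\text{implies}\quad
\sup_{x\ge0}\big|A(x)-(1-\e^{-x})\big|<\epsilon .
$$
\end{cor}

\begin{proof}
Otherwise there are distributions $A_k$, at uniform distance at least $\epsilon$
from $1-\e^{-x}$, along which $\E L_n\to1$ for every $n$. Passing to a
subsequence, let $A_k\to A$ weakly on $[0,\infty]$. If $A(0)=1$, then
$\E L_0=\sum_{i\ge1}\Pr\{t_i<\chi_1\}\to\infty$, which is impossible. So
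$A(0)<1$, and $A$ satisfies \eqref{P} by Lemma \ref{l21}(ii). It is proper by
Lemma \ref{l21}(iii), and equals $1-\e^{-x}$ by Theorem \ref{tA}. Weak
convergence to a continuous distribution function is uniform, and we have a
contradiction.
\end{proof}

\section{The input process under Condition (B)}

Put $\mathbb H=\{\re s>1\}$. We use the following theorem of Hayman
\cite[Chapter 4]{H}: \emph{if $f$ is analytic in the unit disc and its range
contains no circle $|z|=r$, $r>0$, then $|f'(0)|\le4|f(0)|$}. It is obtained by
circular symmetrization, which places the range inside the plane slit along the
negative axis.

\begin{lem}\label{l41}
Under Condition (B), the numbers $\theta\in(0,1)$ for which $b(\mathbb H)$
contains the circle $|z|=\theta$ form a nonempty open set.
\end{lem}

\begin{proof}
The set $b(\mathbb H)$ is an open subset of the unit disc, so the set of such
$\theta$ is open. Suppose that it is empty. Then $b$ has no zero in $\mathbb H$.
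For $x>1$ apply Hayman's theorem to $f(z)=b\big(1+(x-1)\frac{1+z}{1-z}\big)$. It
gives $(x-1)|b'(x)|\le2b(x)$. Hence $(x-1)^2b(x)$ is nondecreasing, and
$\liminf x^2b(x)>0$. This contradicts Condition (B).
\end{proof}

The next two lemmas hold for every $B$ with mean 1. For $0\le\epsilon<1$ let
$\mathcal A_\epsilon$ be the class of distributions $A$ that have a density and
whose hazard rate lies in $[1-\epsilon,1+\epsilon]$. They satisfy \eqref{stand}.
For $A\in\mathcal A_\epsilon$ put
$$
\Phi_n^A(s)=\widehat\Lambda_n(s)/\Pi_n ,
$$
and write $\Phi_n$ for this function when the input is Poisson with rate 1.

\begin{lem}\label{l42}
\textup{(i)} There are probability distributions
$F_0=B,F_1,F_2,\ldots$ and $F_\infty$ on $(0,\infty)$ such that
\begin{equation}\label{Phi}
\Phi_n(s)=\int_0^\infty\e^{-sr}\big(1-F_n(r)\big)\,\dd r ,
\end{equation}
and $\Phi_n$ converges uniformly in $\mathbb H$ to the function $\Phi_\infty$
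given by \eqref{Phi} with $F_\infty$.

\textup{(ii)} We have $|\Phi_n^A|\le2$ in $\mathbb H$. Uniformly on compact
subsets of $\mathbb H$,
$$
\lim_{\epsilon\to0}\ \sup_{A\in\mathcal A_\epsilon}\ \sup_{n\ge0}
\big|\Phi_n^A(s)-\Phi_n(s)\big|=0 .
$$
\end{lem}

\begin{proof}
Define a probability distribution $F_n^A$ by letting $\Pi_nF_n^A(E)$ be the
expected number of blocking periods with length in $E$. Given the service times
and the past of the input, the arrival intensity lies in
$[1-\epsilon,1+\epsilon]$. During a blocking period of length $R$ the residual
service time runs from $R$ down to 0. The compensation formula therefore gives
\begin{equation}\label{comp}
\Big|\Phi_n^A(s)-\int_0^\infty\e^{-sr}\big(1-F_n^A(r)\big)\,\dd r\Big|
\le\epsilon,\qquad s\in\mathbb H .
\end{equation}
This proves \eqref{Phi} and the bound $|\Phi_n^A|\le2$.

Let $n\ge1$. When a blocking period ends, $n$ customers remain and a new service
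starts. Let $\chi_1',\chi_2',\ldots$ be the subsequent service times, and let
$\xi_1,\xi_2,\ldots$ be the numbers of arrivals in consecutive intervals of
these lengths. Put
$$
\ell=\min\{j\ge1:\xi_1+\cdots+\xi_j\ge j\},
$$
and let $R$ be the time from the $\ell$th of these arrivals to the end of the
$\ell$th interval. If $\ell\le n$, then the next blocking period lies in the
same busy period and has length $R$.

For Poisson input the $\xi_j$ are independent and identically distributed with
mean 1, so $\ell<\infty$ almost surely. Let $F_\infty$ be the distribution of
$R$ in this case. It does not depend on $n$.

For $A\in\mathcal A_\epsilon$, consider the conditional law of the input on an
interval of length $x$, given the past. Its density with respect to the Poisson
law is at least $(1-\epsilon)^\xi\e^{-\epsilon x}$, where $\xi$ is the number of
arrivals in the interval. So, given the past, a blocking period is followed in
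the same busy period by one with length in $E$ with probability at least
$$
p_{\epsilon,n}(E)=\E\big[(1-\epsilon)^{\xi_1+\cdots+\xi_\ell}
\e^{-\epsilon(\chi_1'+\cdots+\chi_\ell')};\ \ell\le n,\ R\in E\big],
$$
where the expectation refers to Poisson input. Summing over all blocking
periods, we get $\Pi_nF_n^A(E)\ge\Pi_np_{\epsilon,n}(E)$. Also
$F_\infty\ge p_{\epsilon,n}$ as measures. Hence
$$
\sup_r\big|F_n^A(r)-F_\infty(r)\big|\le1-p_{\epsilon,n}\big((0,\infty)\big),
$$
and the right-hand side tends to 0 as $\epsilon\to0$ and $n\to\infty$ jointly.
Together with \eqref{comp}, this proves (i). It also makes
$|\Phi_n^A-\Phi_n|$ smaller than any given number for all small $\epsilon$ and
all large $n$. Lemma \ref{l21}(ii) covers the finitely many remaining $n$.
\end{proof}

Call a complex measure $\nu$ on the plane \emph{symmetric} if
$\nu(\overline E)=\overline{\nu(E)}$, where the bar denotes complex conjugation.
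Its total variation is denoted by $\|\nu\|$. The next lemma prescribes the
function $G$ in \eqref{harm} and solves for $A$.

\begin{lem}\label{l43}
Let $Q\subset\mathbb H$ be compact. For all symmetric measures $\nu$ on $Q$ with
$\|\nu\|$ sufficiently small, the function
\begin{equation}\label{Anu}
\widehat A_\nu(p)=\Big(1-p\int\frac{\zeta\,\nu(\dd\zeta)}{p+\zeta}\Big)\Big/
\Big(1+p-p\int\frac{\zeta b(\zeta)\,\nu(\dd\zeta)}{p+\zeta}\Big)
\end{equation}
is the Laplace--Stieltjes transform of a distribution
$A_\nu\in\mathcal A_{C\|\nu\|}$. If, in addition,
\begin{equation}\label{two}
\int\dd\nu=\int b\,\dd\nu=0,
\end{equation}
then $A_\nu$ has mean 1, and for the input $A_\nu$
\begin{equation}\label{ELnu}
\E L_n=1+\Pi_n\int(1-b)\,b^n\,\Phi_n^{A_\nu}\,\dd\nu,\qquad n\ge0 .
\end{equation}
Among measures satisfying \eqref{two}, the distribution $A_\nu$ determines the
function $f_\nu(x)=\int\e^{-\zeta x}\nu(\dd\zeta)$, $x\ge0$.
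\end{lem}

\begin{proof}
Choose $h>0$ and a positively oriented rectangular contour $\mathcal C$ in
$\re p\le-1-h$ that surrounds $-Q$. On and outside $\mathcal C$, the numerator
in \eqref{Anu} is $1+O(\|\nu\|)$ and the denominator is $1+p+O(\|\nu\|)$,
uniformly. By Rouch\'e's theorem the denominator has exactly one zero $-\lambda$
there, and by symmetry it is real. Both $\lambda$ and the residue $\lambda'$ of
$\widehat A_\nu$ at $-\lambda$ are $1+O(\|\nu\|)$.

Since $\widehat A_\nu$ vanishes at infinity, Cauchy's formula shows that it is
the Laplace transform of the real function
$$
\lambda'\e^{-\lambda x}+\frac1{2\pi i}\oint_{\mathcal C}\e^{px}
\Big(\widehat A_\nu(p)-\frac1{1+p}\Big)\dd p .
$$
The integral is $O(\|\nu\|\e^{-(1+h)x})$. So the function equals
$(1+O(\|\nu\|))\e^{-\lambda x}$, uniformly in $x\ge0$. As $\widehat A_\nu(0)=1$,
it is a probability density, and its hazard rate is $1+O(\|\nu\|)$.

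Assume \eqref{two} and put $G(x)=x+f_\nu(x)$. Then
$$
TG(x)=x+1+\int\e^{-\zeta x}b(\zeta)\,\nu(\dd\zeta).
$$
The numerator and the denominator in \eqref{Anu} are $p^2$ times the Laplace
transforms of $G$ and $TG$, respectively. Hence \eqref{harm} holds, and
$\widehat A_\nu(p)=1-p+O(p^2)$ as $p\to0$. Since $\E G(\chi)=1$ and
$$
T^n(TG-G)(r)=1-\int\e^{-\zeta r}\big(1-b(\zeta)\big)b^n(\zeta)\,\nu(\dd\zeta),
$$
identity \eqref{id1} becomes \eqref{ELnu}.

Finally, suppose that $A_\nu=A_{\nu'}$. Then $f=f_\nu-f_{\nu'}$ is a bounded
solution of \eqref{harm}. Iterating that equation $j$ times gives
$$
|f(x)|\le\sup|f|\cdot\Pr\{t_i<x+d_{i-1}\text{ for }i=1,\ldots,j\}.
$$
A nondegenerate random walk with mean zero oscillates, so this probability tends
to 0. Thus $f=0$.
\end{proof}

\begin{thm}\label{tB}
Assume Condition (B), and let $0<\epsilon<1$. There are a nondegenerate compact
interval $\Delta$, a ball with centre 0 in the space of finite signed measures
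on $\Delta$, and a one-to-one map $\omega\mapsto A^\omega$ of this ball into
$\mathcal A_\epsilon$ with the following properties. Every $A^\omega$ has mean 1
and gives
$$
\E L_n=1\quad\text{for all }n\ge0,
$$
and $A^\omega$ is exponential only for $\omega=0$. In particular, the
characterization fails for $B$.
\end{thm}

\begin{rem}
For $\epsilon\le\frac14$ these inputs are almost memoryless in the sense used in
\cite{A05,AV}, since
$$
\big|\Pr\{\tau\le x+y\mid\tau>y\}-A(x)\big|
\le\e^{-(1-\epsilon)x}-\e^{-(1+\epsilon)x}
\le\frac{2\epsilon}{\e(1-\epsilon)}<\epsilon .
$$
So the NWUE assumption in \cite{A12} can be neither omitted nor replaced by
approximate lack of memory.
\end{rem}

\begin{proof}
The functions $b'$ and $\Phi_\infty$ have at most countably many zeros in
$\mathbb H$. By Lemma \ref{l41} we can choose $\theta$ so that $b(\mathbb H)$
contains the circle $|z|=\theta$, and neither function vanishes on the level set
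$\{s\in\mathbb H:|b(s)|=\theta\}$. Using finitely many local inverses of $b$,
choose a piecewise continuous function $\sigma$ on $[-\pi,\pi]$ with
$$
b(\sigma(t))=\theta\e^{it},\qquad \sigma(-t)=\overline{\sigma(t)}\quad(t\neq0),
$$
whose values lie in a compact subset $\Sigma$ of that level set.

Let $\mathcal H$ be the real Hilbert space of square summable sequences
$y=(y_{-2},y_{-1},y_0,\ldots)$. For a symmetric measure $\nu$ with compact
support in $\mathbb H$, define the real sequence
$$
\mathcal L_A\nu=\Big(\int\dd\nu,\ \int b\,\dd\nu,\
\Big\{\theta^{-n}\int(1-b)b^n\Phi_n^A\,\dd\nu\Big\}_{n\ge0}\Big).
$$
For Poisson input write $\mathcal L$ instead of $\mathcal L_A$. By Lemma
\ref{l43}, we have to find small solutions of the equation
$\mathcal L_{A_\nu}\nu=0$.

\smallskip
\emph{Step 1: inversion up to a compact operator.} For $y\in\mathcal H$ define a
symmetric measure $R_0y$ on $\Sigma$ by
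$$
\int F\,\dd(R_0y)=\frac1{2\pi}\int_{-\pi}^{\pi}
\frac{F(\sigma(t))\,g(t)}{(1-\theta\e^{it})\,\Phi_\infty(\sigma(t))}\,\dd t,
\qquad g(t)=\sum_{n\ge0}y_n\e^{-int}.
$$
Then $\|R_0y\|\le C\|y\|$, and
\begin{equation}\label{four}
\theta^{-n}\int(1-b)b^n\Phi_\infty\,\dd(R_0y)=y_n,\qquad n\ge0 .
\end{equation}
Fix a rectangular contour $\mathcal C'\subset\mathbb H$ that surrounds $\Sigma$.
For any functions $h_n$ analytic in $\mathbb H$,
\begin{equation}\label{bessel}
\Big(\sum_{n\ge0}\Big|\theta^{-n}\int(1-b)b^nh_n\,\dd(R_0y)\Big|^2\Big)^{1/2}
\le C\|y\|\,\sup_n\max_{\mathcal C'}|h_n| .
\end{equation}
Indeed, by Cauchy's formula the quantity inside the $n$th absolute value equals
$$
\frac1{2\pi i}\oint_{\mathcal C'}h_n(z)\bigg[\frac1{2\pi}\int_{-\pi}^\pi
\frac{\e^{int}g(t)\,\dd t}{\Phi_\infty(\sigma(t))\,(z-\sigma(t))}\bigg]\dd z .
$$
For each $z$, Bessel's inequality bounds the $\ell^2$ norm of the sequence in
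brackets by $C\|y\|$. Minkowski's inequality then gives \eqref{bessel}.

Apply \eqref{bessel} with $h_n=(\Phi_n-\Phi_\infty)\mathbf 1\{n\ge j\}$, and let
$j\to\infty$. By \eqref{four} and Lemma \ref{l42}(i), the operator
$\Id-\mathcal LR_0$ on $\mathcal H$ is a norm limit of bounded operators of
finite rank.

\smallskip
\emph{Step 2: removal of the compact part.} Let $\mathcal P$ be the space of
symmetric measures with finite support in $O=\{s\in\mathbb H:|b(s)|<\theta\}$.
Clearly $\mathcal L\mathcal P\subset\mathcal H$. We claim that this subspace is
dense. If $v\in\mathcal H$ is orthogonal to it, then testing against pairs of
conjugate atoms gives
\begin{equation}\label{coker}
v_{-2}+v_{-1}b(s)+\big(1-b(s)\big)\sum_{n\ge0}v_n
\Big(\frac{b(s)}\theta\Big)^n\Phi_n(s)=0,\qquad s\in O .
\end{equation}
All large real $x$ lie in $O$. As $x\to\infty$ we have $b(x)\to0$ and, by
\eqref{Phi}, $x\Phi_n(x)\to1$ and $0<x\Phi_n(x)\le1$. Hence $v_{-2}=0$.

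Next, $v_0=0$. If $b(s_*)=0$ for some $s_*\in\mathbb H$, this follows by putting
$s=s_*$ in \eqref{coker}, since $\Phi_0(s_*)=1/s_*$. Otherwise Condition (B)
provides a sequence $x\to\infty$ along which $xb(x)\to0$. We then multiply
\eqref{coker} by $x$ and pass to the limit along this sequence.

Dividing \eqref{coker} by $b(x)$ and letting $x\to\infty$ now gives $v_{-1}=0$.
Multiplying it by $x/b^j(x)$ for $j=1,2,\ldots$ in turn gives $v_j=0$. The claim
is proved.

By Step 1 and the claim, $\Id-\mathcal LR_0$ can be approximated in norm by
operators of finite rank with values in $\mathcal L\mathcal P$. So there is a
bounded operator $R_1$ of finite rank, with values in $\mathcal P$, such that
$\mathcal R=R_0+R_1$ satisfies $\|\Id-\mathcal L\mathcal R\|\le\frac14$. All the
measures $R_1y$ are supported in one finite set $\Sigma_1\subset O$.

By Lemma \ref{l42}(ii), the norm of $(\mathcal L_A-\mathcal L)\mathcal R$ tends
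to 0 as $\epsilon\to0$, uniformly in $A\in\mathcal A_\epsilon$. For $R_0$ this
follows from \eqref{bessel}, and for $R_1$ from a geometric series. After
decreasing $\epsilon$, we may therefore assume that
\begin{equation}\label{half}
\|\Id-\mathcal L_A\mathcal R\|\le\tfrac12\qquad
\text{for all }A\in\mathcal A_\epsilon .
\end{equation}

\smallskip
\emph{Step 3: the fixed point.} Choose $x_1$ larger than the maximal real part
of the points of $\Sigma\cup\Sigma_1$, and such that $b(x_1)<\theta$. Put
$\Delta=[x_1,x_1+1]$ and $Q=\Sigma\cup\Sigma_1\cup\Delta$. There is $C_1$ such
that $\|\mathcal L_A\omega\|\le C_1\|\omega\|$ for all signed measures $\omega$
on $\Delta$ and all $A\in\mathcal A_\epsilon$.

Fix $\omega$, and let $\mathcal B=\{y\in\mathcal H:\|y\|\le2C_1\|\omega\|\}$.
For $y\in\mathcal B$ put $\nu=\omega+\mathcal Ry$. If $\|\omega\|$ is small
enough, Lemma \ref{l43} gives $A_\nu\in\mathcal A_\epsilon$ for all
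$y\in\mathcal B$. By \eqref{half}, the map
$$
\Theta(y)=y-\mathcal L_{A_\nu}\nu
=(\Id-\mathcal L_{A_\nu}\mathcal R)y-\mathcal L_{A_\nu}\omega
$$
takes $\mathcal B$ into itself.

This map is weakly continuous. Indeed, let $y^{(k)}\to y$ weakly in
$\mathcal B$. The corresponding measures $\nu_k$ are bounded, and
$\int F\,\dd\nu_k\to\int F\,\dd\nu$ for every continuous $F$ on $Q$. By
\eqref{Anu}, $A_{\nu_k}\to A_\nu$ weakly. By Lemma \ref{l21}(ii),
$\Phi_n^{A_{\nu_k}}\to\Phi_n^{A_\nu}$ uniformly on $Q$ for each $n$. So
$\Theta(y^{(k)})\to\Theta(y)$ coordinatewise, and hence weakly.

In the weak topology $\mathcal B$ is convex, compact and metrizable. By the
Schauder--Tychonoff theorem, $\Theta$ has a fixed point. Choose one and put
$A^\omega=A_\nu$. Then $\mathcal L_{A_\nu}\nu=0$. By Lemma \ref{l43}, $A^\omega$
has mean 1 and satisfies \eqref{P}. For $\omega=0$ we get $\nu=0$ and
$A^0(x)=1-\e^{-x}$.

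\smallskip
\emph{Step 4: the solutions are distinct.} Let $A^\omega=A^{\omega'}$, with
corresponding measures $\nu$ and $\nu'$. By Lemma \ref{l43}, $f_\nu=f_{\nu'}$.
Taking Laplace transforms, we get
$$
\int\frac{(\nu-\nu')(\dd\zeta)}{\zeta-z}=0
$$
for $z<0$, and hence throughout the unbounded component of
$\mathbb C\setminus Q$. By the choice of $x_1$, this component contains all
points near $\Delta$ that are not on $\Delta$. The contribution of
$\Sigma\cup\Sigma_1$ to the integral is analytic near $\Delta$. So the Cauchy
transform of $\omega-\omega'$ extends to an entire function, which vanishes at
infinity and is therefore zero. All moments of $\omega-\omega'$ then vanish, and
$\omega=\omega'$.
\end{proof}

\begin{cor}\label{cB}
In the space of service time distributions with mean 1, with the topology of
weak convergence, those for which the characterization fails contain an open and
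dense set.
\end{cor}

\begin{proof}
Consider the set of distributions for which $b$ has a zero in $\mathbb H$. It is
open by Hurwitz's theorem. To see that it is dense, approximate a given
distribution, weakly and in its mean, by one with finite support in
$\{2h,3h,\ldots\}$. Mix the latter with an atom of small mass $p$ at $h$. The
transform becomes $z\big(p+(1-p)P(z)\big)$, where $z=\e^{-hs}$ and $P$ is a
nonconstant polynomial with $P(0)=0$. As $p\to0$, this expression has a nonzero
root $z$ that tends to 0. So the transform has zeros with arbitrarily large real
part. Rescaling the distribution to mean 1, by a factor close to 1, preserves
this.
\end{proof}

\section{The input process under Condition (C)}

Under Condition (C), one of the two preceding theorems always applies.

\begin{thm}\label{tC}
Under Condition (C) the following statements are equivalent.

\textup{(i)} The Poisson process with rate 1 is the only renewal input for which
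$\E L_n=1$ for all $n\ge0$.

\textup{(ii)} In \eqref{ggc}, $\alpha_0=0$ and $\alpha\le2$.

\textup{(iii)} $\limsup_{x\downarrow0}B(x)/x^2>0$.

\noindent In particular, if the service time is a sum of finitely many
independent gamma variables, then \textup{(i)} holds if and only if the sum of
their shape parameters is at most 2.
\end{thm}

\begin{proof}
Assume (ii). Then $\alpha>0$, and $B$ has a density, as does every nondegenerate
generalized gamma convolution \cite{Bo}. For $t>0$,
$$
\log|\varphi(t)|=-\frac12\int\log\Big(1+\frac{t^2}{u^2}\Big)\mathcal U(\dd u),
\qquad
\arg\varphi(t)=\int\arctan\frac tu\ \mathcal U(\dd u).
$$
Thus $|\varphi|$ decreases and is $O(t^{-\beta})$ for every $\beta<\alpha$, and
$0<\arg\varphi(t)<\alpha\pi/2\le\pi$. So Condition (A) holds, and Theorem
\ref{tA} gives (i).

If (iii) fails, then $B(x)=o(x^2)$, so Condition (B) holds. By Theorem \ref{tB},
(i) fails.

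If (ii) fails, then \eqref{ggc} gives $x^2b(x)\to0$ as $x\to\infty$. Since
$B(x)\le\e\,b(1/x)$, (iii) fails.
\end{proof}

\section*{Appendix A: The proof of Lemma \ref{l21}}

(i), (ii). By \eqref{stand} there are $x_0,p_0>0$ such that
$$
\Pr\{\chi_1+\cdots+\chi_{n+2}<x_0\}\ge p_0,\qquad\Pr\{\tau>x_0\}\ge p_0 ,
$$
where the second inequality holds for $A$ and for all $A_k$ with large $k$.
Consider the start of a service. With conditional probability at least $p_0^2$,
the next $n+2$ service times have sum less than $x_0$, and the interarrival time
that follows the next arrival exceeds $x_0$. In that case the busy period ends
within these $n+2$ services. So the tail of $N$ is geometrically bounded,
uniformly in $k$.

Given the past, the number of arrivals during a service of length $x$ is
stochastically bounded by a sum of $\lceil x/x_0\rceil+1$ independent geometric
variables with mean $1/p_0$. Since $\E\chi<\infty$, the variables $K$ are
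integrable, and uniformly integrable in $k$.

Realize the interarrival times on one probability space so that they converge
almost surely, and use the same service times for all $k$. In the limiting
system, almost surely $t_i\ne d_j$ for all $i,j\ge1$. Hence for large $k$ the
events of the busy period occur in the same order as in the limit, and the
residual service times converge. Uniform integrability now gives the convergence
of $\Pi_n$ and the weak convergence of $\Lambda_n$. This implies (ii).

\smallskip
(iii). Run the system with an infinite buffer on the same sequences $\tau_i$ and
$\chi_j$, and let $K_\infty$ be the number of customers in its first busy
period. Then $K\le K_\infty$. If $L_n=0$, the two busy periods coincide, and if
$L_n>0$, then $K>n+1$.

If $\E\tau>1$, then $\E K_\infty<\infty$, and
$\E L_n\le\E[K_\infty;K_\infty>n+1]\to0$.

If $\E\tau<1$, then $\Pr\{K_\infty=\infty\}>0$. Wald's identity and the
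inequality $t_K\ge d_N$ give $\E\tau\,\E K\ge\E N$. Hence
$$
\E L_n=\E K-\E N\ge(1-\E\tau)\,\E K
\ge(1-\E\tau)(n+1)\Pr\{K_\infty=\infty\}\to\infty .
$$
So a finite positive limit is possible only if $\E\tau=1$. \qed

\section*{Appendix B: The proofs of Lemmas \ref{l31} and \ref{l32}}

\begin{proof}[Proof of Lemma \ref{l31}]
Near the origin, $\log b(s)=-s+O(s^2)$ is a power series with real coefficients.
Since $|\sin j\vartheta|\le j\sin\vartheta$ on $[0,\pi]$, for
$s=\eta\e^{i\vartheta}$ we have
$$
\arg b(s)=-\eta\sin\vartheta\,\big(1+O(\eta)\big),\qquad
\frac{\partial}{\partial\vartheta}\log|b(s)|
=\eta\sin\vartheta\,\big(1+O(\eta)\big).
$$
Let $\eta$ be small, and follow the upper half of $\Gamma$ from $-\eta$ to
$i\infty$. By these formulas and Condition (A), $\im b<0$ after the starting
point, and $|b|$ decreases from $r_0=b(-\eta)$ to 0. The decrease is strict,
because $|\varphi|^2$ is real analytic and not constant. The lower half of
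$\Gamma$ gives the conjugate values. Hence $b$ is one-to-one on
$\Gamma\cup\{\infty\}$.

By the Riemann--Lebesgue lemma, $b$ is continuous on $\overline D\cup\{\infty\}$,
with $b(\infty)=0$. By the argument principle, it maps $D$ conformally onto the
interior $\Omega$ of the Jordan curve $b(\Gamma)\cup\{0\}$, and it is a
homeomorphism between the closures.

The negative real axis does not meet this curve, so it lies outside
$\overline\Omega$. The interval $(0,r_0)$ lies in $\Omega$. Every circle
$|z|=r$, $0<r<r_0$, meets the curve in exactly two conjugate points. Therefore
each point outside $\overline\Omega$ can be joined to the negative axis, outside
$\overline\Omega$, along a circle centred at 0. This proves the statement about
connected complements.

The upper bound in \eqref{bb} follows from the Phragm\'en--Lindel\"of theorem,
applied to $(1+s)^\beta b(s)$.

For the lower bound, note that $b$ omits $(-\infty,0]$ in $D$, so $\sqrt b$ has
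positive real part. Harnack's inequality in the right half-plane gives
$b(t)\ge b(1)t^{-2}$ for $t\ge1$. Since $\log|b|$ is subharmonic and nonpositive
there, and $|\varphi|$ decreases,
$$
\log b(t)\le\frac1\pi\int_{-\infty}^\infty\frac{t\,\log|b(iy)|}{t^2+y^2}\,\dd y
\le\frac12\log|b(it)| .
$$
So $|b(it)|\ge b(1)^2t^{-4}$ for $t\ge1$, and the lower bound holds on $\Gamma$.
For $h>0$ the function $(1+s)^{-4}(\sqrt b+h)^{-2}$ is bounded in $D$, and on
$\Gamma$ it is bounded by a constant independent of $h$. By the maximum
principle the same constant bounds it in $D$. Let $h\to0$.
\end{proof}

In the second proof we use Mergelyan's theorem: \emph{on a compact plane set
with connected complement, every continuous function that is analytic in the
interior is a uniform limit of polynomials}. The splitting of $f$ below is
Vitushkin's localization. For both see Gamelin \cite{G}.

\begin{proof}[Proof of Lemma \ref{l32}]
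Put $\rho=q^{1/4}$, $r_0=\max_{\overline\Omega}|z|$ and
$$
S(\theta)=1+\sup_{n\ge0}M_n\theta^{-n},\qquad 0<\theta\le r_0 .
$$
Then $S(r_0)\le1+\|m\|$. We prove that
$$
S(\rho\theta)\le C\theta^{-n_0}S(\theta),\leqno(B.1)
$$
where from now on the constants do not depend on $\theta$ either. We may assume
that $S(\theta)<\infty$.

By \eqref{boot} for $n\ge n_0$, and trivially for $n<n_0$,
$$
\Big|\int b^n\,\dd m\Big|\le C\theta^{-n_0}S(\theta)(\rho^4\theta)^n,
\qquad n\ge0 .
$$
Cauchy's estimates for the coefficients of a polynomial $P$ then give
$$
\Big|\int P(b)\,\dd m\Big|
\le C\theta^{-n_0}S(\theta)\max_{|z|\le\rho^3\theta}|P(z)| .\leqno(B.2)
$$
By Lemma \ref{l31} and Mergelyan's theorem, (B.2) remains true for every function
$P$ that is continuous on $X=\overline\Omega\cup\{|z|\le\rho^3\theta\}$ and
analytic in the interior of $X$. Since $\Omega$ is a Jordan domain, this
interior is contained in $\Omega\cup\{|z|<\rho^2\theta\}$.

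Fix $n\ge0$ and $F\in\mathcal F$, and put $f(z)=z^nF(b^{-1}(z))$ on
$\overline\Omega$. Take a smooth function $0\le g\le1$ with $g=1$ for
$|z|\le\rho^2\theta$, $g=0$ for $|z|\ge\rho\theta$, and
$|\nabla g|\le C/\theta$. Define
$$
V(z)=\frac1\pi\iint_\Omega\frac{f(\zeta)\,\bar\partial g(\zeta)}{z-\zeta}\,
\dd^2\zeta,\qquad P=(1-g)f+V,
$$
where $\dd^2\zeta$ is area measure and $(1-g)f$ is taken to be 0 for
$|z|\le\rho^2\theta$.

The function $V$ is continuous in the plane, and
$\bar\partial V=\mathbf 1_\Omega f\,\bar\partial g$ in the sense of
distributions. Hence $P$ is continuous on $X$ and analytic in
$\Omega\cup\{|z|<\rho^2\theta\}$, so (B.2) applies to it.

On the support of $g$ we have $|f|\le(\rho\theta)^n$, and the area integral of
$|z-\zeta|^{-1}$ over that support is at most $2\pi\rho\theta$. So
$|V|\le C(\rho\theta)^n$ everywhere. It follows that $|P|\le C(\rho\theta)^n$
for $|z|\le\rho^3\theta$, and that $|f-P|=|gf-V|\le C(\rho\theta)^n$ on
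$\overline\Omega$. Therefore
$$
\Big|\int b^nF\,\dd m\Big|
\le\Big|\int P(b)\,\dd m\Big|+\|m\|\max_{\overline\Omega}|f-P|
\le C\theta^{-n_0}S(\theta)(\rho\theta)^n .
$$
Taking the supremum over $F$ and $n$ proves (B.1).

Iterating (B.1) from $\theta=r_0$ gives $S(\rho^jr_0)\le\e^{C(1+j^2)}$. Thus
$$
M_n\le\e^{C(1+j^2)}(\rho^jr_0)^n\qquad\text{for all }j,n\ge0 .
$$
The choice $j=\lfloor n|\log\rho|/(2C)\rfloor$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A97} \textsc{Abramov, V.M.} (1997). On a property of a refusals stream.
\emph{J. Appl. Probab.} 34, 800--805.

\bibitem{A01} \textsc{Abramov, V.M.} (2001). On losses in $M^X/GI/1/n$ queues.
\emph{J. Appl. Probab.} 38, 1079--1080.

\bibitem{A05} \textsc{Abramov, V.M.} (2005). Continuity theorems for the
$M/M/1/n$ queueing system. arXiv:math/0506227.

\bibitem{A12} \textsc{Abramov, V.M.} (2012). Characterization theorem on losses
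in $GI^X/GI^Y/1/n$ queues. arXiv:1204.5031.

\bibitem{AV} \textsc{Azlarov, T.A. and Volodin, N.A.} (1986).
\emph{Characterization Problems Associated with the Exponential Distribution}.
Springer, New York.

\bibitem{BD} \textsc{Bertoin, J. and Doney, R.A.} (1994). On conditioning a
random walk to stay nonnegative. \emph{Ann. Probab.} 22, 2152--2167.

\bibitem{Bo} \textsc{Bondesson, L.} (1992). \emph{Generalized Gamma Convolutions
and Related Classes of Distributions and Densities}. Lecture Notes in Statistics
76. Springer, New York.

\bibitem{F} \textsc{Feller, W.} (1971). \emph{An Introduction to Probability
Theory and Its Applications}, Vol.~II, 2nd edn. Wiley, New York.

\bibitem{G} \textsc{Gamelin, T.W.} (1969). \emph{Uniform Algebras}.
Prentice-Hall, Englewood Cliffs.

\bibitem{H} \textsc{Hayman, W.K.} (1994). \emph{Multivalent Functions}, 2nd edn.
Cambridge University Press, Cambridge.

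\bibitem{NSS} \textsc{Newman, D.J., Schwartz, J.T. and Shapiro, H.S.} (1963). On
generators of the Banach algebras $l_1$ and $L_1(0,\infty)$. \emph{Trans. Amer.
Math. Soc.} 107, 466--484.

\bibitem{PRX} \textsc{Pek\"oz, E.A., Righter, R. and Xia, C.H.} (2003).
Characterizing losses during busy periods in finite buffer systems. \emph{J.
Appl. Probab.} 40, 242--249.

\bibitem{R} \textsc{Righter, R.} (1999). A note on losses in $M/GI/1/n$ queues.
\emph{J. Appl. Probab.} 36, 1240--1243.

\bibitem{W} \textsc{Wolff, R.W.} (2002). Losses per cycle in a single-server
queue. \emph{J. Appl. Probab.} 39, 905--909.

\end{thebibliography}

\end{document}
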